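# Four Nonzeros per Column Suffice for Sketched Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast and sparse Johnson-Lindenstrauss transforms are standard tools for compressing an $n\times d$ least-squares problem. At the optimal sketch size, their known guarantees require a cost per input entry that grows with $d$, and for sparse subspace embeddings this growth is unavoidable. We prove that least squares does not need it. A sparse transform with four nonzeros per column and $O(d/\epsilon)$ rows gives a $(1+\epsilon)$-approximate solution with constant probability, for every $n$ and every input. More precisely, with $m$ rows and any fixed number $s\ge4$ of nonzeros per column, the mean relative error outside an event of vanishing probability is at most $d_s/(m-d_s)$, where $d_s=(1+6/(s-1))d$. A dense Gaussian sketch achieves $d/(m-d-1)$. We also prove that four nonzeros per column and $O(d)$ rows embed any $d$-dimensional subspace with polylogarithmic distortion. In contrast, the early-stopped Hadamard transform can lose rank unless it runs for about $\log_2\log d$ stages.

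## 1 INTRODUCTION

A common way to solve a large regression problem is to compress it with a random matrix and solve the smaller problem; see Woodruff (2014) and Martinsson and Tropp (2020). Let $\mathbf A\in\mathbb R^{n\times d}$ have rank $d$ and let $\mathbf y\in\mathbb R^n$. We draw $\mathbf\Pi\in\mathbb R^{m\times n}$ independently of the data and compare

$$\mathbf x^*=\arg\min_{\mathbf x}\|\mathbf{Ax}-\mathbf y\|^2,\qquad \hat{\mathbf x}=\arg\min_{\mathbf x}\|\mathbf{\Pi Ax}-\mathbf{\Pi y}\|^2 .$$

The squared residual of $\hat{\mathbf x}$ exceeds that of $\mathbf x^*$ by $\|\mathbf A(\hat{\mathbf x}-\mathbf x^*)\|^2$. For Gaussian $\mathbf\Pi$, a classical calculation gives

$$\mathrm E\|\mathbf A(\hat{\mathbf x}-\mathbf x^*)\|^2=\frac{d}{m-d-1}\|\mathbf{Ax}^*-\mathbf y\|^2. \tag{1}$$

This is minimax optimal up to a factor that tends to one as $n$ grows (Epperly and Webber, 2026). However, a Gaussian matrix is expensive to apply. Ideally one would obtain the accuracy (1) with a constant number of operations per nonzero entry of $\mathbf A$.

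Faster sketches are usually analyzed as Oblivious Subspace Embeddings (OSEs), following Sarlós (2006). A $(d,\epsilon,\delta)$-OSE preserves all squared norms in any fixed $d$-dimensional subspace within a factor $1\pm\epsilon$, with probability $1-\delta$. One family of OSEs comes from the Fast Johnson-Lindenstrauss Transform (FJLT) of Ailon and Chazelle (2009). Two rounds of it achieve $m=O(d/\epsilon^2)$ in $O(nd\log n)$ time (Yang, 2026).

A second family comes from the Sparse Johnson-Lindenstrauss Transform (SJLT) of Kane and Nelson (2014), which has $s$ nonzeros per column. For $s=1$, the number of rows must be quadratic in $d$. For larger constant $s$, Cohen (2016) obtained constant distortion with $d^{1+O(1/s)}$ rows. Heidary (2026) proved the conjecture of Nelson and Nguyen (2013) that $s=O(\log(d/\delta)/\epsilon)$ permits the optimal number of rows. Wang and Xu (2022) combined the two families. By stopping the Hadamard transform early, they obtained an $s$-sparse OSE that is applied in $O(nd\log s)$ time, provided that $n$ is sufficiently large. At constant distortion, this is within a factor $\log\log d$ of linear time.

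One cannot remove the remaining factor by making the OSE sparser. Constant distortion with $O(d)$ rows requires $s=\Omega(\log d/\log\log d)$ (Nelson and Nguyen, 2014). Camaño et al. (2025) proposed to control only the smallest singular value, and Beretta et al. (2026) studied the sparsity that this injection property requires. It too fails at constant sparsity and constant distortion (Huang et al., 2026). Nevertheless, four to eight nonzeros per column work well in experiments (Martinsson and Tropp, 2020; Camaño et al., 2025).

In this work, we analyze the least-squares error directly. Our main contributions are as follows:

- We show that early stopping cannot reach linear time. When $n=O(d)$, the embedding of Wang and Xu (2022) needs $\log_2\log d-O(1)$ stages even to preserve rank.
- We show that SJLT with four nonzeros per column and $O(d)$ rows embeds every $d$-dimensional subspace with polylogarithmic distortion.
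- Our main result, Theorem 2, shows that SJLT with any fixed $s\ge4$ essentially attains (1), with $d$ replaced by $(1+6/(s-1))d$. There is no condition on $n$ or on the coherence of the data. To our knowledge, this is the first relative-error guarantee for an oblivious sketch with constant sparsity and $O(d/\epsilon)$ rows. The same conclusion holds for low-rank approximation.

## 2 PRELIMINARIES

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\mathrm{nnz}(\mathbf A)$ for the number of nonzero entries of $\mathbf A$. Throughout, $\mathbf U\in\mathbb R^{n\times d}$ is a non-random matrix with orthonormal columns and rows $\mathbf u_1,\dots,\mathbf u_n$. The constant $C$ may change from line to line. It depends only on $s$ and, where present, on $\eta$.

We use the block construction of SJLT, also called SparseStack. Let $m=sq$ and divide the rows into $s$ blocks of size $q$. The columns $\boldsymbol\pi_1,\dots,\boldsymbol\pi_n$ of $\mathbf\Pi$ are independent. Each has one entry $\pm s^{-1/2}$ in every block, and all positions and signs are independent and uniform. Thus

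$$\|\boldsymbol\pi_j\|=1,\qquad \mathrm E\,\boldsymbol\pi_j\boldsymbol\pi_j^\top=\mathbf I_m/m .$$

The embedding of Wang and Xu (2022) is

$$\mathbf\Pi_{\mathrm{WX}}=s^{-1/2}\,\mathrm{diag}(\tilde{\mathbf P}_1,\dots,\tilde{\mathbf P}_s)(\mathbf H_s\otimes\mathbf I_{n/s})\mathbf{GD}.$$

Here $\mathbf H_s$ is the Walsh-Hadamard matrix, $\mathbf{GD}$ is a uniform signed permutation, and the columns of the $\tilde{\mathbf P}_k$ are independent uniform standard basis vectors of $\mathbb R^{m/s}$. It is computed in $\log_2s$ stages.

We use the Efron-Stein inequality and Chebyshev's association inequality (Boucheron et al., 2013). The latter says that two nondecreasing functions of one random variable are nonnegatively correlated. We also need two facts about independent centered $d_1\times d_2$ random matrices $\mathbf Z_j$. If $\|\mathbf Z_j\|\le L$ and both $\|\sum_j\mathrm E\mathbf Z_j\mathbf Z_j^\top\|$ and $\|\sum_j\mathrm E\mathbf Z_j^\top\mathbf Z_j\|$ are at most $v$, then

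$$\mathrm E\Big\|\sum_j\mathbf Z_j\Big\|\le\sqrt{2v\log(d_1+d_2)}+\frac L3\log(d_1+d_2); \tag{2}$$

see Tropp (2015), Theorem 6.1.1. If $(\mathbf Z_j')$ is an independent copy of $(\mathbf Z_j)$, the usual decoupling argument (Vershynin, 2018, Section 6.1) gives

$$\mathrm E\Big\|\sum_{i\ne j}\mathbf Z_i^\top\mathbf Z_j\Big\|\le4\,\mathrm E\Big\|\sum_{i,j}\mathbf Z_i^\top\mathbf Z_j'\Big\|. \tag{3}$$

## 3 A LIMITATION OF EARLY STOPPING

A natural attempt at linear time is to use $\mathbf\Pi_{\mathrm{WX}}$ with constant $s$. This fails because its columns come in groups of $s$ with a common support.

**Proposition 1.** *Let $\mathbf U$ consist of $d$ columns of $\mathbf I_n$, and let $d\le m\le n$. If $(2n/d)^s\le n^{1/3}$, then $\Pr(\mathrm{rank}(\mathbf\Pi_{\mathrm{WX}}\mathbf U)<d)\to1$ as $n\to\infty$.*

When the rank drops, the sketched problem has minimizers with arbitrarily large error. Hence for $n=O(d)$, this method needs $s=\Omega(\log d)$ for any least-squares guarantee. It is faster than SJLT at equal sparsity, but we will see that SJLT needs much less sparsity.

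## 4 SUBSPACE EMBEDDING PROPERTY OF SJLT WITH CONSTANT SPARSITY

For $t\in(0,1]$ and $\mathbf Y\in\mathbb R^{m\times d}$, define

$$\mathbf R(\mathbf Y):=(\mathbf Y^\top\mathbf Y+t\mathbf I_d)^{-1},\qquad \mathbf Q(\mathbf Y):=\mathbf I_m-\mathbf Y\mathbf R(\mathbf Y)\mathbf Y^\top=t(\mathbf{YY}^\top+t\mathbf I_m)^{-1}.$$

The numbers $1-\mathbf Q(\mathbf Y)_{i,i}$ are the ridge leverage scores of $\mathbf Y$. By symmetry, all diagonal entries of $\mathbf Q(\mathbf{\Pi U})$ have the same distribution. Our analysis rests on the single quantity

$$M:=\mathrm E\big[1/\mathbf Q(\mathbf{\Pi U})_{1,1}\big].$$

**Proposition 2.** *There is an absolute constant $K$ such that for all $s\ge2$, $d\le m$, $t\in(0,1]$ and all $\mathbf U$,*

$$\frac1M\ge1-\frac{s}{s-1}\cdot\frac dm-Ct^{-K}\frac{\sqrt d}{m},\qquad \mathrm E\operatorname{tr}\mathbf R(\mathbf{\Pi U})\le dM\Big(1+\frac{Ct^{-K}}{\sqrt m}\Big).$$

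To interpret this, take $s=2$ and a coordinate subspace. Then $\mathbf{\Pi U}$ is a scaled incidence matrix of the random graph that appears in cuckoo hashing (Pagh and Rodler, 2004). If vertex $i$ lies in a tree component, $1/\mathbf Q_{i,i}$ tends to the size of that component as $t\to0$. Proposition 2 matches the familiar mean component size $1/(1-2d/m)$, and it holds for every subspace.

Proposition 2 implies that few singular values of $\mathbf{\Pi U}$ are small. Two further blocks of the sketch can repair those few directions, which gives the following theorem.

**Theorem 1.** *Let $s\ge4$, $\eta\in(0,1)$ and $d\le(1-\eta)(1-3/s)m$. There is an absolute constant $\gamma>0$ such that for every $\mathbf U$ and every $\epsilon\ge m^{-\gamma}$,*

$$\Pr(\sigma_{\min}(\mathbf{\Pi U})\le\epsilon)\le C\sqrt\epsilon\,\log^2m,\qquad \mathrm E\|\mathbf{\Pi U}\|\le C\log m .$$

In particular, for $s=4$ and $m\ge5d$, the condition number of $\mathbf{\Pi U}$ is $O(\log^5m)$ with probability $0.99$. A larger constant $s$ allows $m/d$ to be arbitrarily close to one. Cheung et al. (2013) showed that constant sparsity preserves rank when the nonzero entries are generic. Theorem 1 is a quantitative counterpart with random signs.

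## 5 LEAST SQUARES IN INPUT SPARSITY TIME

Inserting Theorem 1 into the usual analysis of least squares would lose a polylogarithmic factor in the sketch size. That analysis allows the residual to align with the worst direction of $\mathbf{\Pi U}$. The next theorem shows that such alignment is too rare to matter.

**Theorem 2.** *There is an absolute constant $\gamma'>0$ with the following property. Let $s\ge4$ and $m\ge\max(5d,C)$, and put*

$$d_s:=\Big(1+\frac6{s-1}\Big)d .$$

*For every $n$ and every $\mathbf A\in\mathbb R^{n\times d}$ of rank $d$, there is an event $\mathcal G$ of probability at least $1-m^{-\gamma'}$ on which $\mathbf{\Pi A}$ has rank $d$, and such that for every $\mathbf y\in\mathbb R^n$,*

$$\mathrm E\big[\|\mathbf A(\hat{\mathbf x}-\mathbf x^*)\|^2\,\mathbf 1_{\mathcal G}\big]\le\frac{d_s}{m-d_s}\,\|\mathbf{Ax}^*-\mathbf y\|^2 .$$

Some exceptional event is necessary, since $\mathbf{\Pi A}$ can be singular with positive probability. For $s=4$ we have $d_s=3d$. By Markov's inequality, $m=O(d/\epsilon)$ rows then give

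$$\|\mathbf A\hat{\mathbf x}-\mathbf y\|^2\le(1+\epsilon)\|\mathbf{Ax}^*-\mathbf y\|^2$$

with probability $0.99$. The scale of $\mathbf\Pi$ does not affect $\hat{\mathbf x}$, so sketching $\mathbf A$ takes $4\,\mathrm{nnz}(\mathbf A)$ additions and subtractions. In comparison, the OSE analysis at this sketch size needs either a sparsity that grows with $d$ or an intermediate sketch with $d^{1+\Omega(1)}$ rows.

The reduction of Sarlós (2006) transfers the result to low-rank approximation. Let $[\mathbf A]_k$ denote a best rank-$k$ approximation of $\mathbf A$.

**Corollary 1.** *Let $s\ge4$, $m\ge\max(5k,C)$ and $k_s=(1+6/(s-1))k$. Let $\mathbf A$ have rank at least $k$, and let $\mathbf P$ be the projection onto the row space of $\mathbf{\Pi A}$. For an event $\mathcal G$ of probability at least $1-m^{-\gamma'}$,*

$$\mathrm E\big[\|\mathbf A-[\mathbf{AP}]_k\|_F^2\,\mathbf 1_{\mathcal G}\big]\le\frac m{m-k_s}\|\mathbf A-[\mathbf A]_k\|_F^2 .$$

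*Proof.* Let $\mathbf U_k$ contain the top $k$ left singular vectors of $\mathbf A$. The matrix $\mathbf U_k(\mathbf{\Pi U}_k)^+\mathbf{\Pi A}$ has rank at most $k$, and its rows lie in the row space of $\mathbf{\Pi A}$. Among such matrices, $[\mathbf{AP}]_k$ is closest to $\mathbf A$. Now apply Theorem 2 with design matrix $\mathbf U_k$ to each column of $\mathbf A$. □

We prove Proposition 2 and Theorem 2 by the leave-one-out, or cavity, method. It is standard for random matrices (Bai and Silverstein, 2010), sparse graphs (Bordenave and Lelarge, 2010) and high-dimensional regression (El Karoui, 2018), where it usually produces a fixed-point equation. Since $\mathbf U$ is arbitrary, we derive inequalities instead. We delete one column of $\mathbf\Pi$ and use the association inequality to separate the data from the randomness of that column. The data then enter only through a sum of leverage-type terms, which is at most $d$.

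## 6 DISCUSSIONS

We showed that a sketch with four nonzeros per column has the optimal order of accuracy for least squares and low-rank approximation. As the sparsity increases, our bound approaches the Gaussian error at a rate independent of the dimension. Thus the sparsity lower bounds for subspace embeddings do not apply to these two problems.

Several questions remain. With $s=1$ and $m=o(d^2)$, a collision destroys the rank of a coordinate subspace, but we have not settled $s=2$ or $s=3$. We do not expect the powers of the logarithm in Theorem 1 to be optimal. Our proof requires $m$ to exceed a large constant that we have not computed. Finally, Theorem 2 bounds a mean, so the resulting dependence on the failure probability is polynomial rather than logarithmic.

# Supplementary Material

## A PROOF OF PROPOSITION 1

The columns of $\mathrm{diag}(\tilde{\mathbf P}_1,\dots,\tilde{\mathbf P}_s)(\mathbf H_s\otimes\mathbf I_{n/s})$ form $n/s$ groups of size $s$. Each group is supported on one row of each block, and on these rows it equals the invertible matrix $\mathbf H_s$. Up to signs and scale, $\mathbf\Pi_{\mathrm{WX}}\mathbf U$ consists of $d$ uniformly chosen columns. Call a group full if all its columns are chosen.

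The hypothesis gives $d\ge2n^{2/3}$ and $s\le\log_2n$. So for large $n$, a group is full with probability at least $(d/2n)^s\ge n^{-1/3}$. These events are pairwise negatively correlated. By the second moment method, the number $N$ of full groups is at least $n^{2/3}/(2s)$ with probability tending to one.

A full group spans the coordinate vectors of its support. Hence the rank drops if two full groups use the same row of the first block. Given $\mathbf G$, the probability that this does not happen is at most $\exp\{-N(N-1)s/(2m)\}$, which tends to zero. □

## B PROOF OF PROPOSITION 2

Here and in Section D, put

$$\alpha:=d/m,\qquad\omega:=1/(s-1),\qquad\zeta:=\sqrt d/m .$$

Note that $1/m\le\zeta\le m^{-1/2}$ and $dm^{-3/2}\le\zeta$. We write $O_t(x)$ for a quantity bounded in absolute value by $Ct^{-K}x$ with $K$ absolute. The notation is used finitely many times, so one $K\ge1$ serves throughout. We will often use that $\mathbf 0\preceq\mathbf Q\preceq\mathbf I$, $\mathrm{rank}(\mathbf I-\mathbf Q)\le d$, $\mathbf{QY}=t\mathbf{YR}$ and $\|\mathbf{YR}\|\le1/(2\sqrt t)$.

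**Lemma 1.** *Let $\mathbf Y=\bar{\mathbf Y}+\boldsymbol\pi\mathbf u^\top$ with $\|\boldsymbol\pi\|,\|\mathbf u\|\le1$. Let $\mathbf R,\mathbf Q$ correspond to $\mathbf Y$ and $\bar{\mathbf R},\bar{\mathbf Q}$ to $\bar{\mathbf Y}$. Define*

$$\mathbf w=\bar{\mathbf Y}\bar{\mathbf R}\mathbf u,\quad a=\mathbf u^\top\bar{\mathbf R}\mathbf u,\quad b=\boldsymbol\pi^\top\bar{\mathbf Q}\boldsymbol\pi,\quad c=\boldsymbol\pi^\top\mathbf w,\quad\Delta=(1+c)^2+ab .$$

*Then $t/4\le\Delta\le4/t$, and*

$$\mathbf u^\top\mathbf{Ru}=\frac a\Delta,\qquad\mathbf{YRu}=\frac{(1+c)\mathbf w+a\bar{\mathbf Q}\boldsymbol\pi}\Delta,\qquad\|\mathbf Q-\bar{\mathbf Q}\|_*\le\frac{\|\mathbf u\|}{\sqrt t}.$$

*Proof.* Let $\mathbf v=(1+c)\bar{\mathbf R}\mathbf u-a\bar{\mathbf R}\bar{\mathbf Y}^\top\boldsymbol\pi$. Direct multiplication gives $\mathbf u^\top\mathbf v=a$, $\mathbf{Yv}=(1+c)\mathbf w+a\bar{\mathbf Q}\boldsymbol\pi$ and $(\mathbf Y^\top\mathbf Y+t\mathbf I)\mathbf v=\Delta\mathbf u$. So $\mathbf v=\Delta\mathbf{Ru}$, and in particular $a\le\Delta/t$.

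If $|c|\le1/2$, then $\Delta\ge1/4$. Otherwise $a\ge\|\mathbf w\|^2\ge c^2\ge1/4$, so $\Delta\ge t/4$. The upper bound on $\Delta$ follows from $b\le1$, $a\le1/t$ and $|c|\le1/(2\sqrt t)$. Finally,

$$\mathbf Q-\bar{\mathbf Q}=-t^{-1}\mathbf Q(\mathbf{YY}^\top-\bar{\mathbf Y}\bar{\mathbf Y}^\top)\bar{\mathbf Q}=-(\mathbf{YRu})(\bar{\mathbf Q}\boldsymbol\pi)^\top-(\mathbf Q\boldsymbol\pi)\mathbf w^\top,$$

and each term has nuclear norm at most $\|\mathbf u\|/(2\sqrt t)$. □

The last identity holds for any rank-one change. Hence setting one row of $\mathbf Y$ to zero changes $\mathbf Q$ by at most $2$ in nuclear norm.

Let $\varphi$ be a polynomial in $a,b,c,1/\Delta$ with bounded degree and coefficients. Since $1/\Delta=\{1-c(2+c)/\Delta\}/(1+ab)$, we have

$$\varphi=\varphi^{(0)}+c\,\varphi^{(1)}+O_t(c^2). \tag{4}$$

Here $\varphi^{(0)}$ is the value at $c=0$, and $\varphi^{(0)},\varphi^{(1)}=O_t(1)$ depend only on $(a,b)$. The map $\boldsymbol\pi\mapsto-\boldsymbol\pi$ fixes $a,b$ and negates $c$. So the middle term has mean zero when $\boldsymbol\pi$ is symmetric and independent of $\bar{\mathbf Y}$.

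Let $\mu$ be the law of $\mathbf Q(\mathbf{\Pi U})_{1,1}$. Let $\xi_1,\dots,\xi_s$ be independent with law $\mu$, and put

$$B:=\frac1s\sum_{k=1}^s\xi_k,\qquad B':=\frac1s\sum_{k=2}^s\xi_k,\qquad\theta(a):=\mathrm E\frac{aB}{1+aB}.$$

Note that $M=\mathrm E\xi_1^{-1}$ is finite. For $1\le p\le s-1$, the arithmetic-geometric mean inequality and Jensen's inequality give

$$\mathrm EB^{-p}\le M^p,\qquad\mathrm E(B')^{-p}\le(1+\omega)^pM^p. \tag{5}$$

For a matrix $\mathbf Q$, let $\nu_k$ be the empirical law of its diagonal entries in block $k$. Define

$$D(\mathbf Q):=\sum_{k=1}^s\Big\{\Big|\int x\,\mathrm d(\nu_k-\mu)(x)\Big|+\int_0^1\Big|\int(x-v)_+\,\mathrm d(\nu_k-\mu)(x)\Big|\,\mathrm dv\Big\}.$$

**Lemma 2.** *We have $|D(\mathbf Q)-D(\mathbf Q')|\le2\|\mathbf Q-\mathbf Q'\|_*/q$. The variable $D:=D(\mathbf Q(\mathbf{\Pi U}))$ satisfies $\mathrm ED^2=O_t(\zeta^2)$.*

*Proof.* The first claim follows from $\sum_i|\mathbf Q_{i,i}-\mathbf Q'_{i,i}|\le\|\mathbf Q-\mathbf Q'\|_*$. For the second, let $h$ be 1-Lipschitz. The variable $\int h\,\mathrm d\nu_k$ has mean $\int h\,\mathrm d\mu$. By Lemma 1, resampling $\boldsymbol\pi_j$ changes it by at most $2\|\mathbf u_j\|/(q\sqrt t)$. The Efron-Stein inequality bounds its variance by $2d/(q^2t)$. Minkowski's inequality completes the proof. □

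For $h\in C^2[0,1]$, let $\|h\|$ be the largest of the sup norms of $h,h',h''$.

**Lemma 3.** *Fix $\bar{\mathbf Y}$ and $\boldsymbol\rho\in\mathbb R^m$. Let $\boldsymbol\pi$ be a random SJLT column, and let $\boldsymbol\pi'$ be $\boldsymbol\pi$ with its first block set to zero. Put $b=\boldsymbol\pi^\top\bar{\mathbf Q}\boldsymbol\pi$ and $b'=\boldsymbol\pi'^\top\bar{\mathbf Q}\boldsymbol\pi'$. Then*

$$|\mathrm Eh(b)-\mathrm Eh(B)|+|\mathrm Eh(b')-\mathrm Eh(B')|\le C\|h\|(D(\bar{\mathbf Q})+\zeta). \tag{6}$$

*If $h$ is nonincreasing, then also*

$$\mathrm E[(\boldsymbol\pi^\top\boldsymbol\rho)^2h(b)]\le\frac{\|\boldsymbol\rho\|^2}m\Big\{\mathrm Eh(B')+C\|h\|\big(D(\bar{\mathbf Q})+m^{-1/2}\big)\Big\}. \tag{7}$$

*Proof.* Let $i_1,\dots,i_s$ be the nonzero positions of $\boldsymbol\pi$, and let $b_0=s^{-1}\sum_k\bar{\mathbf Q}_{i_k,i_k}$. Averaging over the signs gives

$$\mathrm E[(b-b_0)^2\mid i_1,\dots,i_s]=2s^{-2}\sum_{k\ne l}\bar{\mathbf Q}_{i_k,i_l}^2 .$$

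Thus $\mathrm E(b-b_0)^2\le2\|\mathbf I-\bar{\mathbf Q}\|_F^2/m^2\le2\zeta^2$. Next, replace the independent variables $\bar{\mathbf Q}_{i_k,i_k}$ by $\xi_k$ one at a time. By Taylor's formula with integral remainder, this changes $\mathrm Eh(b_0)$ by at most $\|h\|D(\bar{\mathbf Q})$. The same argument applies to $b'$, which proves (6).

For (7), we average over the signs and use monotonicity:

$$\mathrm E[(\boldsymbol\pi^\top\boldsymbol\rho)^2h(b_0)]=\frac1s\sum_k\mathrm E[\rho_{i_k}^2h(b_0)]\le\frac1s\sum_k\mathrm E\rho_{i_k}^2\;\mathrm Eh\big(b_0-\bar{\mathbf Q}_{i_k,i_k}/s\big).$$

The last factor is at most $\mathrm Eh(B')+\|h\|D(\bar{\mathbf Q})$. The rows of $\bar{\mathbf Q}$ have norm at most one, so $\mathrm E[(b-b_0)^2\mid i_k]\le2/q$. Since $(\boldsymbol\pi^\top\boldsymbol\rho)^2\le\sum_k\rho_{i_k}^2$, replacing $b_0$ by $b$ costs at most $C\|h\|\|\boldsymbol\rho\|^2m^{-3/2}$. □

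We apply these lemmas to two sketches: $\mathbf\Pi$ itself, and the matrix $\mathbf\Pi^\circ$ obtained by setting the first row of $\mathbf\Pi$ to zero. For either sketch, let $\mathbf Y$ be its product with $\mathbf U$, let $\boldsymbol\pi_j$ be its $j$th column, and let $\bar{\mathbf Y}_j=\mathbf Y-\boldsymbol\pi_j\mathbf u_j^\top$. This matrix is independent of $\boldsymbol\pi_j$.

Let $\mathbf w_j,a_j,b_j,c_j,\Delta_j$ be the quantities of Lemma 1, let $D_j=D(\mathbf Q(\bar{\mathbf Y}_j))$, and let $\mathrm E_j$ denote expectation over the $j$th column alone. By Lemmas 1 and 2,

$$a_j\le\|\mathbf u_j\|^2/t,\qquad\mathrm E_jc_j^2=O_t(\|\mathbf u_j\|^2/m),\qquad D_j\le D+O_t(1/m). \tag{8}$$

**Lemma 4.** *For either sketch, let $\lambda_j=\boldsymbol\pi_j^\top\mathbf{YRu}_j$. Then $\sum_j\lambda_j\le d$ and*

$$\mathrm E_j\lambda_j=\theta(a_j)+O_t\big(\|\mathbf u_j\|^2(D_j+\zeta)\big).$$

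*Consequently, $\sum_j\mathrm E\theta(a_j)\le d+O_t(d\zeta)$.*

*Proof.* We have $\sum_j\lambda_j=\operatorname{tr}(\mathbf{YRY}^\top)\le d$. Lemma 1 gives $\lambda_j=\{c_j(1+c_j)+a_jb_j\}/\Delta_j$. Apply (4), and then (6) with $h(x)=a_jx/(1+a_jx)$, for which $\|h\|=O_t(\|\mathbf u_j\|^2)$. A column of $\mathbf\Pi^\circ$ differs from an SJLT column with probability $1/q$, which adds an error of at most $a_j/q$. The last claim follows by summing over $j$ and using (8) and Lemma 2. □

We now prove Proposition 2. Let $\mathbf y_1$ be the first row of $\mathbf{\Pi U}$ and $\mathbf R^\circ=\mathbf R(\mathbf\Pi^\circ\mathbf U)$. The Sherman-Morrison formula gives $1/\mathbf Q(\mathbf{\Pi U})_{1,1}=1+\mathbf y_1^\top\mathbf R^\circ\mathbf y_1$. Given the support of $\mathbf\Pi$, the signs in its first row are independent of $\mathbf R^\circ$. Therefore

$$M=1+\frac1m\sum_j\mathrm E\big[\mathbf u_j^\top\mathbf R^\circ\mathbf u_j\mid\mathbf\Pi_{1,j}\ne0\big].$$

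Under this conditioning, the $j$th column of $\mathbf\Pi^\circ$ has the law of $\boldsymbol\pi'$, and the law of $\bar{\mathbf Y}_j$ is unchanged. Lemma 1 gives $\mathbf u_j^\top\mathbf R^\circ\mathbf u_j=a_j/(1+a_jb_j)+O_t(\|\mathbf u_j\|^2|c_j|)$. The conditional mean of $|c_j|$ is $O_t(m^{-1/2})$. Hence (6) yields

$$M=1+\frac1m\sum_j\mathrm E\psi(a_j)+O_t(\zeta),\qquad\psi(a):=\mathrm E\frac a{1+aB'} .$$

By the association inequality, (5) and $B'\le B$,

$$\psi(a)=\mathrm E\Big[\frac1{B'}\cdot\frac{aB'}{1+aB'}\Big]\le(1+\omega)M\theta(a).$$

Lemma 4 now gives $M\le1+(1+\omega)\alpha M+O_t(\zeta M)$. Dividing by $M$ proves the first claim.

For the sketch $\mathbf\Pi$, the same steps with $B$ in place of $B'$ give $\mathrm E\,\mathbf u_j^\top\mathbf{Ru}_j\le M\,\mathrm E\theta(a_j)+O_t(\|\mathbf u_j\|^2m^{-1/2})$. Summing over $j$ proves the second claim. □

## C PROOF OF THEOREM 1

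The bound on $\mathrm E\|\mathbf{\Pi U}\|$ follows from (2) with $\mathbf Z_j=\boldsymbol\pi_j\mathbf u_j^\top$ and $v=L=1$.

Let $\gamma=1/(8K)$, $t=4\epsilon^2$ and $\ell=\lceil\log m\rceil$. We may assume that $m$ is large and $t\le1/(8s\ell^2)$, since otherwise the probability bound is trivial for large $C$. Write

$$\mathbf\Pi^\top\mathbf\Pi=\frac{s-2}s\,\mathbf\Pi'^\top\mathbf\Pi'+\frac1s\,\mathbf S^\top\mathbf S .$$

Here $\mathbf\Pi'$ is the SJLT formed by the first $s-2$ blocks, and $\mathbf S\in\{0,\pm1\}^{2q\times n}$ is formed by the last two. Let $\mathbf R'=\mathbf R(\mathbf\Pi'\mathbf U)$. The hypothesis says that $d/((s-3)q)\le1-\eta$. So Proposition 2, applied to $\mathbf\Pi'$, gives $\mathrm E\operatorname{tr}\mathbf R'\le Cd$.

Define $\mathbf V=\sqrt t\,\mathbf U\mathbf R'^{1/2}$ and $p=\|\mathbf V\|_F^2/(q\sqrt t)$. Then $\|\mathbf V\|\le1$ and $\mathrm Ep\le C\sqrt t$. From now on we condition on $\mathbf\Pi'$.

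We split the rows of $\mathbf V$ into heavy and light ones, as in Clarkson and Woodruff (2013). Let $H$ index the rows of norm greater than $t^{1/4}$, and let $\mathcal L$ index the others. Then $|H|\le pq$. Subscripts $H$ and $\mathcal L$ will select rows of $\mathbf V$ and columns of $\mathbf S$. Let $\mathbf P$ be the coordinate projection onto the at most $2pq$ nonzero rows of $\mathbf S_H$. Consider the following events:

1. $\|\mathbf S_H\mathbf v\|\ge\|\mathbf v\|/\ell$ for all $\mathbf v$.
2. $\|\mathbf{PS}_{\mathcal L}\mathbf V_{\mathcal L}\|\le1/(8\ell)$.
3. $\|\mathbf V_{\mathcal L}^\top(\mathbf S_{\mathcal L}^\top\mathbf S_{\mathcal L}-2\mathbf I)\mathbf V_{\mathcal L}\|\le1/4$.

We claim that all three hold except with probability $C(\sqrt p+t^{1/4})\ell^2$. In proving this, we may assume $p\le1/30$.

For the first event, view the columns of $\mathbf S_H$ as independent uniform edges of a bipartite multigraph on $q+q$ vertices. The expected number of cycles is at most $\sum_{k\ge1}p^{2k}\le2p^2$. The complete bipartite graph has at most $2q(4q)^\ell$ subtrees with $\ell$ edges, and each is present with probability at most $(p/q)^\ell$. Since $2q(4p)^\ell\le1/m$, the graph is a forest whose components have at most $\ell$ vertices, except with probability $2p^2+1/m$.

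On a tree, changing the signs of rows and columns turns $\mathbf S_H$ into an oriented incidence matrix. So each coordinate of $\mathbf v$ is a signed sum of the entries of $\mathbf S_H\mathbf v$ on one side of its edge. The Cauchy-Schwarz inequality within each component gives the first event.

For the second event, condition on $\mathbf S_H$ and apply (2) with $v\le2p$ and $L=\sqrt2\,t^{1/4}$. Markov's inequality gives the required bound.

For the third event, let $\mathbf W$ be an independent copy of $\mathbf S_{\mathcal L}\mathbf V_{\mathcal L}$. By (3), and then (2) conditionally on $\mathbf W$, the norm in question has mean at most

$$C\ell\;\mathrm E\big\{\|\mathbf W\|_F/\sqrt q+(\sqrt p+t^{1/4})\|\mathbf W\|\big\}.$$

We have $\mathrm E\|\mathbf W\|_F^2\le2pq$, and (2) gives $\mathrm E\|\mathbf W\|\le C\ell$. Markov's inequality completes the proof of the claim.

Suppose that all three events hold, and let $\mathbf z$ be a unit vector. If $\|\mathbf\Pi'\mathbf{Uz}\|^2\ge t$, then $\|\mathbf{\Pi Uz}\|^2\ge t/2$. Otherwise $\mathbf x=(t\mathbf R')^{-1/2}\mathbf z$ satisfies $\|\mathbf x\|^2\le2$, and $\mathbf v=\mathbf{Vx}=\mathbf{Uz}$ is a unit vector. If $\|\mathbf v_H\|\ge1/2$, then

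$$\|\mathbf{Sv}\|\ge\|\mathbf{PSv}\|\ge\frac1{2\ell}-\frac{\sqrt2}{8\ell}\ge\frac1{4\ell}.$$

If $\|\mathbf v_H\|<1/2$, then $\|\mathbf v_{\mathcal L}\|^2\ge3/4$ and

$$\|\mathbf{Sv}\|^2\ge\|(\mathbf I-\mathbf P)\mathbf S_{\mathcal L}\mathbf v_{\mathcal L}\|^2\ge\frac32-\frac12-\frac1{32}.$$

In every case $\|\mathbf{\Pi Uz}\|^2\ge\min\{t/2,1/(16s\ell^2)\}>\epsilon^2$. Averaging the failure probability over $\mathbf\Pi'$ and using $\mathrm E\sqrt p\le Ct^{1/4}$ completes the proof. □

## D PROOF OF THEOREM 2

Let $\mathbf U$ be an orthonormal basis of the range of $\mathbf A$, and let $\mathbf Y=\mathbf{\Pi U}$. If the optimal residual is zero, then $\hat{\mathbf x}=\mathbf x^*$ whenever $\mathbf Y$ has rank $d$. Otherwise we scale so that $\mathbf r=\mathbf y-\mathbf{Ax}^*$ is a unit vector. Then $\mathbf U^\top\mathbf r=\mathbf 0$, and $\|\mathbf A(\hat{\mathbf x}-\mathbf x^*)\|$ equals the norm of

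$$\mathbf z_0:=-(\mathbf Y^\top\mathbf Y)^{-1}\mathbf Y^\top\mathbf{\Pi r}.$$

The variables $\boldsymbol\pi_i^\top\boldsymbol\pi_j$ with $i<j$ are centered and uncorrelated, with variance $1/m$. Expanding the squares gives

$$\mathrm E\|\mathbf Y^\top\mathbf Y-\mathbf I\|_F^2\le\frac{2d^2}m,\qquad\mathrm E\|\mathbf Y^\top\mathbf{\Pi r}\|^2\le\frac dm,\qquad\mathrm E\|\mathbf{\Pi r}\|^4\le3. \tag{9}$$

If $d<m^{1/4}$, take $\mathcal G=\{\|\mathbf Y^\top\mathbf Y-\mathbf I\|\le m^{-1/8}\}$. Then $\Pr(\mathcal G^c)\le2m^{-1/4}$ and $\mathrm E[\|\mathbf z_0\|^2\mathbf 1_{\mathcal G}]\le(1-m^{-1/8})^{-2}\alpha$. This proves the theorem for large $m$.

From now on, $d\ge m^{1/4}$ and $t=m^{-1/(16K)}$. Since $\zeta\le\alpha m^{-1/8}$, every $O_t(\zeta)$ term is $o(\alpha)$. Here and below, $o(\cdot)$ refers to $m\to\infty$ and is uniform in $n,d,\mathbf U,\mathbf r$. Proposition 2 and the identity $\operatorname{tr}\mathbf Q=m-d+t\operatorname{tr}\mathbf R$ give

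$$1/M\ge1-(1+\omega)\alpha-o(\alpha),\qquad\mathrm EB=1-\alpha+o(\alpha). \tag{10}$$

In particular, the following two constants are bounded:

$$\beta:=M^2\,\mathrm EB,\qquad\Gamma:=(1+\omega)^2\beta M .$$

**Lemma 5.** *For $a\ge0$ and $\kappa=1/(1+aB)$, we have*

$$\mathrm E[(1-\beta B)\kappa^2]\le0, \tag{11}$$

$$|\mathrm E[B\kappa]-\mathrm EB\,\mathrm E\kappa|\le(\mathrm EB-1/M)\,\mathrm E\kappa, \tag{12}$$

$$\mathrm E\frac{\beta a+a^2}{(1+aB')^2}\le\Gamma\theta(a). \tag{13}$$

*Proof.* The variable $B\kappa$ is increasing in $B$. Apply the association inequality to $B$ and $(B\kappa)^2$ under the law of $B$ reweighted by $B^{-2}$. This gives $\mathrm E\kappa^2\,\mathrm EB^{-1}\le\mathrm E[B\kappa^2]\,\mathrm EB^{-2}$. Together with (5) and $\mathrm EB^{-1}\ge1/\mathrm EB$, it proves (11).

The association inequality also gives $\mathrm E[B\kappa]\le\mathrm EB\,\mathrm E\kappa$ and $\mathrm E\kappa\le\mathrm EB^{-1}\,\mathrm E[B\kappa]$. These prove (12).

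The integrand in (13) is the product of $aB'/(1+aB')$, which is increasing in $B'$, and $(\beta+a)/\{B'(1+aB')\}$, which is decreasing. By the Cauchy-Schwarz inequality, $(\beta+a)^2\le(1+aB')(\beta^2+a/B')$. So the mean of the second factor is at most

$$\frac{\beta^2\,\mathrm E(B')^{-1}+a\,\mathrm E(B')^{-2}}{\beta+a}\le\max\{(1+\omega)\beta M,\,(1+\omega)^2M^2\}\le\Gamma,$$

where we used (5) and $\beta\ge M$. □

We first analyze the regularized problem

$$J:=\min_{\mathbf z}\big\{\|\mathbf\Pi(\mathbf r+\mathbf{Uz})\|^2+t\|\mathbf z\|^2\big\}.$$

Let $\mathbf z$ be its minimizer, and put

$$\mathbf e=\mathbf r+\mathbf{Uz},\qquad\boldsymbol\rho=\mathbf{\Pi e},\qquad f_j=\boldsymbol\pi_j^\top\boldsymbol\rho,\qquad N=\mathrm E\|\mathbf e\|^2=1+\mathrm E\|\mathbf z\|^2 .$$

The stationarity condition $\mathbf Y^\top\boldsymbol\rho+t\mathbf z=\mathbf 0$ implies

$$J=\boldsymbol\rho^\top\mathbf\Pi(\mathbf r+\mathbf{Uz}')+t\,\mathbf z^\top\mathbf z'\qquad\text{for every }\mathbf z'. \tag{14}$$

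We will compare the three identities

$$\sum_je_jf_j=\|\boldsymbol\rho\|^2,\qquad\sum_jr_jf_j=J,\qquad\sum_jr_je_j=1. \tag{15}$$

Let $\bar J_j,\bar{\mathbf z}_j,\bar{\boldsymbol\rho}_j$ be the corresponding quantities when column $j$ of $\mathbf\Pi$ is set to zero. Put $\bar e_j=r_j+\mathbf u_j^\top\bar{\mathbf z}_j$. All of these are independent of $\boldsymbol\pi_j$. The variable $g_j:=\boldsymbol\pi_j^\top\bar{\boldsymbol\rho}_j$ is odd in $\boldsymbol\pi_j$, and $\mathrm E_jg_j^2\le\bar J_j/m$. Evaluating the objectives at zero and using (9), we get $\mathrm EJ\le1$ and $\mathrm EJ^2,\mathrm E\bar J_j^2\le3$. Also, $\|\mathbf e\|^2\le1+J/t$.

We use the notation of Section B for the sketch $\mathbf\Pi$. Subtracting the two stationarity conditions gives $\mathbf z=\bar{\mathbf z}_j-\bar{\mathbf R}_j(\bar{\mathbf Y}_j^\top\boldsymbol\pi_je_j+\mathbf u_jf_j)$. Hence

$$\boldsymbol\rho=\bar{\boldsymbol\rho}_j+e_j\bar{\mathbf Q}_j\boldsymbol\pi_j-f_j\mathbf w_j. \tag{16}$$

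It follows that $(1+c_j)e_j+a_jf_j=\bar e_j$ and $(1+c_j)f_j-b_je_j=g_j$. Solving these equations,

$$e_j=\frac{(1+c_j)\bar e_j-a_jg_j}{\Delta_j},\qquad f_j=\frac{b_j\bar e_j+(1+c_j)g_j}{\Delta_j}. \tag{17}$$

**Lemma 6.** *The following bounds hold:*

$$\sum_j\mathrm E\bar e_j^2=O_t(1),\qquad\sum_j\mathrm E[\bar e_j^2D_j]=O_t(\zeta), \tag{18}$$

$$\sum_j\|\mathbf u_j\|\,\mathrm E[g_j^2|c_j|]=O_t(\zeta), \tag{19}$$

$$\frac1m\sum_j\mathrm E[\theta(a_j)\bar J_j]\le\alpha\,\mathrm EJ+O_t(\zeta). \tag{20}$$

*Proof.* By (17), $\bar e_j=\mathrm E_j[\Delta_je_j]$, so $\bar e_j^2=O_t(\mathrm E_je_j^2)$. In view of (8), the two sums in (18) are $O_t(\mathrm E\|\mathbf e\|^2)$ and $O_t(\mathrm E[\|\mathbf e\|^2(D+1/m)])$. The Cauchy-Schwarz inequality and Lemma 2 prove (18).

For (19), let $i_1,\dots,i_s$ be the nonzero positions of $\boldsymbol\pi_j$. Then $g_j^2\le\sum_k\bar\rho_{j,i_k}^2$ and $|c_j|\le\sum_k|w_{j,i_k}|$. Separating equal and distinct blocks, we obtain

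$$\mathrm E_j[g_j^2|c_j|]\le\frac Cm\sum_i\bar\rho_{j,i}^2|w_{j,i}|+O_t\big(\bar J_j\|\mathbf u_j\|m^{-3/2}\big).$$

The second term contributes $O_t(dm^{-3/2})$ to (19). For the first, Lemma 1 gives $\mathbf w_j=\mathrm E_j[\Delta_j\mathbf{YRu}_j]$. Therefore

$$\mathrm E\sum_i\bar\rho_{j,i}^2|w_{j,i}|=O_t\Big(\mathrm E\sum_i\rho_i^2|(\mathbf{YRu}_j)_i|+\mathrm E\|\boldsymbol\rho-\bar{\boldsymbol\rho}_j\|^2\Big).$$

For each $i$, we have $\sum_j\|\mathbf u_j\||(\mathbf{YRu}_j)_i|\le\sqrt d\,\|\mathbf{YR}\|$. By (16) and (17), $\|\boldsymbol\rho-\bar{\boldsymbol\rho}_j\|^2=O_t(\bar e_j^2+\|\mathbf u_j\|^2g_j^2)$. By (18),

$$\sum_j\mathrm E[\bar e_j^2+\|\mathbf u_j\|^2g_j^2]=O_t(1). \tag{21}$$

So the first term contributes $O_t(\sqrt d/m)$, which proves (19).

For (20), apply (14) to each of the two problems, with $\mathbf z'$ the minimizer of the other. Subtracting gives $J-\bar J_j=f_j\bar e_j+g_je_j$. Since $|\lambda_j|=O_t(\|\mathbf u_j\|)$, equations (17) and (21) yield $\sum_j\mathrm E|\lambda_j(J-\bar J_j)|=O_t(1)$. By Lemma 4,

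$$\sum_j\mathrm E[\theta(a_j)\bar J_j]=\sum_j\mathrm E[\lambda_j\bar J_j]+O_t(d\zeta)\le d\,\mathrm EJ+O_t(1+d\zeta).$$

Dividing by $m$ completes the proof. □

**Lemma 7.** *We have*

$$N\le(\beta+\alpha\Gamma)\,\mathrm EJ+O_t(\zeta), \tag{22}$$

$$\mathrm EJ\le\mathrm EB+(\mathrm EB-1/M)\sqrt N+O_t(\zeta). \tag{23}$$

*Proof.* By (17), $e_j^2-\beta e_jf_j=\varphi_1\bar e_j^2+\varphi_2\bar e_jg_j+a_j\varphi_3g_j^2$, where each coefficient admits the expansion (4). At $c_j=0$,

$$\varphi_1^{(0)}=\frac{1-\beta b_j}{(1+a_jb_j)^2},\qquad\varphi_3^{(0)}=\frac{\beta+a_j}{(1+a_jb_j)^2}.$$

The terms $c_j\varphi_1^{(1)}$ and $g_j\varphi_2^{(0)}$ are odd in $\boldsymbol\pi_j$. Hence

$$\begin{aligned}\mathrm E_j[e_j^2-\beta e_jf_j]={}&\bar e_j^2\,\mathrm E_j\varphi_1^{(0)}+\mathrm E_j[a_j\varphi_3^{(0)}g_j^2]\\&+O_t\Big(\frac{\bar e_j^2+|\bar e_j|\|\mathbf u_j\|\bar J_j^{1/2}}m+\|\mathbf u_j\|\,\mathrm E_j[g_j^2|c_j|]\Big).\end{aligned}$$

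We take expectations and sum over $j$. By (18), (19) and the Cauchy-Schwarz inequality, the error terms sum to $O_t(\zeta)$. By (6), (11) and (18), the first terms sum to at most $O_t(\zeta)$.

For the second term, apply (7) to $h(x)=(\beta a_j+a_j^2)/(1+a_jx)^2$, which has $\|h\|=O_t(\|\mathbf u_j\|^2)$. With (13), this gives

$$\mathrm E_j[a_j\varphi_3^{(0)}g_j^2]\le\frac{\bar J_j}m\Big\{\Gamma\theta(a_j)+O_t\big(\|\mathbf u_j\|^2(D_j+m^{-1/2})\big)\Big\}.$$

Now (15) and (20) yield $N-\beta\,\mathrm E\|\boldsymbol\rho\|^2\le\alpha\Gamma\,\mathrm EJ+O_t(\zeta)$. Since $\|\boldsymbol\rho\|^2\le J$, we obtain (22).

Next, let $\kappa_j=1/(1+a_jB)$, and let $\mathrm E_B$ denote expectation over an independent $B$. From (17), (4) and (6),

$$\mathrm E_je_j=\bar e_j\,\mathrm E_B\kappa_j+O_t(\chi_j),\qquad\mathrm E_jf_j=\bar e_j\,\mathrm E_B[B\kappa_j]+O_t(\chi_j),$$

where $\chi_j=|\bar e_j|(D_j+\zeta)+\|\mathbf u_j\|\bar J_j^{1/2}/m$. By (12),

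$$|\mathrm E_jf_j-\mathrm EB\;\mathrm E_je_j|\le(\mathrm EB-1/M)|\mathrm E_je_j|+O_t(\chi_j).$$

Multiply by $|r_j|$, take expectations and sum. We have $\sum_j|r_j|\,\mathrm E|e_j|\le\sqrt N$. By (18), (8) and Lemma 2, $\sum_j|r_j|\,\mathrm E\chi_j=O_t(\zeta)$. The last two identities in (15) then give (23). □

It remains to solve these inequalities. Let $x=1-\alpha$, and recall that $\alpha\le1/5$ and $\omega\le1/3$. By (10),

$$\beta+\alpha\Gamma\le\frac{x\{1+\omega(1+\omega)\alpha\}}{(x-\omega\alpha)^3}+o(\alpha).$$

Since $\mathrm EJ\le1$, (22) shows that $N$ is bounded. Since $N\ge1$, (23) gives $\mathrm EJ\le x+\omega\alpha N+o(\alpha)$. Substituting this into (22) and rearranging,

$$\begin{aligned}\frac1N&\ge\frac{(x-\omega\alpha)^3}{x^2\{1+\omega(1+\omega)\alpha\}}-\frac{\omega\alpha}x-o(\alpha)\\&\ge x-\omega\alpha\Big\{3+(1+\omega)+\frac1x\Big\}-o(\alpha).\end{aligned}$$

The expression in braces is at most $67/12<5.6$. Thus for large $m$,

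$$\mathrm E\|\mathbf z\|^2=N-1\le\frac{(1+5.7\omega)\alpha}{1-(1+5.7\omega)\alpha}. \tag{24}$$

Finally, we remove the regularization. Let $\mathcal G=\{\sigma_{\min}(\mathbf Y)>t^{1/4}\}$, which does not depend on $\mathbf y$. Theorem 1 with $\eta=1/5$ gives

$$\Pr(\mathcal G^c)\le Cm^{-1/(128K)}\log^2m\le m^{-\gamma'}$$

for $\gamma'=1/(256K)$ and large $m$. On $\mathcal G$, we have $\mathbf z_0=\{\mathbf I+t(\mathbf Y^\top\mathbf Y)^{-1}\}\mathbf z$, so $\|\mathbf z_0\|\le(1+\sqrt t)\|\mathbf z\|$. Since $t\to0$, replacing $5.7$ by $6$ in (24) absorbs this factor. Therefore

$$\mathrm E[\|\mathbf z_0\|^2\mathbf 1_{\mathcal G}]\le\frac{(1+6\omega)\alpha}{1-(1+6\omega)\alpha}=\frac{d_s}{m-d_s}.$$

This completes the proof. □
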